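# Matching with Many Trade-offs: When Does Sorting Jump?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the matching model of Galichon and Salanié, logit heterogeneity makes the covariations of partners' characteristics smooth functions of the assorting weights. We ask whether this smoothness survives as the number of characteristics grows, or whether sorting can jump. The answer depends on the geometry of the interactions between characteristics. If characteristics form Markov chains along a line, sorting never jumps at positive heterogeneity. If they are independent, bounded and continuous on one side of the market, and the surplus is a nondegenerate bilinear form, sorting does not jump for any planar pattern of interactions of bounded degree, with or without heterogeneity. In three dimensions this fails: we construct such a market in which sorting jumps for a whole interval of heterogeneity levels. Market clearing alone creates the jump, since the corresponding model of individual choice is analytic.

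**Keywords:** matching, logit, entropic optimal transport, phase transitions, joinings.

**JEL codes:** C78, C62, D61.

## Introduction

> A woman must have a thorough knowledge of music, singing, drawing, dancing, and the modern languages, to deserve the word; and besides all this, she must possess a certain something in her air and manner of walking…
>
> Jane Austen, *Pride and Prejudice* (1813).

In Becker (1973), partners sort on one number. Galichon and Salanié (2009) let them sort on several competing characteristics, with the unobserved heterogeneity of Choo and Siow (2006). They show that the optimal matching maximizes expected surplus minus $\sigma$ times mutual information, where $\sigma$ measures heterogeneity. In an appendix they compare $\sigma$ to a temperature, and the points where social welfare is not differentiable to critical points.

In their finite model such points exist only at $\sigma=0$. But a finite physical system has no critical point at positive temperature either: phase transitions appear when the system is large. The population here is already infinite, so the size left to increase is the number of characteristics. Applications do use long lists of them (Dupuy and Galichon 2014; Dupuy, Galichon and Sun 2019). We therefore ask: *can a matching market with many characteristics have a critical point at positive heterogeneity?* At such a point, an arbitrarily small change in preferences would move covariations by a fixed amount per characteristic.

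We place characteristics on the sites of a graph and let only nearby sites interact. We obtain three results.

1. On a line, with Markov characteristics and any local surplus, there is no critical point at positive heterogeneity (Theorem 1).
2. In the plane, an unrestricted surplus can imitate the Ising model. The bilinear surplus used in applications behaves differently: when it is nondegenerate and characteristics are continuous, it has no critical point (Theorem 2). The estimate holds for finite markets on arbitrary planar graphs of bounded degree, uniformly in $\sigma\ge0$.
3. In three dimensions, a market satisfying all the other assumptions of Theorem 2 has a line of critical points (Theorem 3).

For a fixed market, smooth dependence on the data is well understood (Carlier and Laborde 2020), but the constants deteriorate with the range of the surplus. Dimension-free information is available for Gaussian types (Bojilov and Galichon 2016) and under strong log-concavity (Chewi and Pooladian 2023). We assume no concavity. O'Connor, McGoff and Nobel (2024) study the estimation of optimal stationary couplings, including entropy-regularized ones; Theorem 1 shows that for Markov marginals the regularized optimum is unique. Petersen, Quas and Shin (2003) study uniqueness when one factor is prescribed. We know of no earlier treatment of phase transitions with both marginals prescribed.

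Our methods owe much to statistical physics. Theorem 1 adapts the domain-wall argument of Landau and Lifshitz (1980, §163). Theorem 2 rests on the mechanism of Imry and Ma (1975), made rigorous by Aizenman and Wehr (1990), and made quantitative and freed from translation invariance by Dario, Harel and Peled (2024). Theorem 3 uses the contour argument of Ding and Zhuang (2024) and the coarse-graining of Fisher, Fröhlich and Spencer (1984).

Those theorems do not apply directly. They concern a known local energy, with at most one marginal held fixed. In a matching market the energy includes the equilibrium utilities of both sides, which are unknown functions of all characteristics and are not known to be local. Our proofs use only their convexity and Lipschitz properties.

Section 1 sets up the model. Sections 2, 3 and 4 treat lines, planar patterns and three dimensions, and Section 5 lists what remains open. Appendix A records the standard facts we use. The proofs are in Appendix B.

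**Summary of notation.** There are $d$ sites. Men have types $x=(x_i)$ with distribution $P$, and women have types $y=(y_i)$ with distribution $Q$. The feasible matchings $\mathcal M(P,Q)$ are the joint distributions with these marginals. The mutual information $I(\Pi)$ is the Kullback–Leibler divergence of $\Pi$ from $P\otimes Q$. A prime denotes the transpose of a matrix, $\|\cdot\|$ its operator norm, and $\|\cdot\|_*$ the sum of its singular values. The letters $K$ and $c$ denote large and small positive constants, which may change from line to line and never depend on $d$.

## 1. The Assignment Problem with Many Characteristics

### 1.1 Social welfare

The observable surplus is $\Phi_\Lambda=\sum_k\Lambda_k\phi^k$, with basis functions $\phi^k(x,y)$ and assorting weights $\Lambda$. Up to terms that depend neither on the matching nor on $\Lambda$, social welfare is

$$
\mathcal W(\Lambda,\sigma)=\sup_{\Pi\in\mathcal M(P,Q)}\big\{E_\Pi\Phi_\Lambda(X,Y)-\sigma I(\Pi)\big\},
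\tag{1.1}
$$

where the last term is omitted if $\sigma=0$. This is Theorem 2 of Galichon and Salanié (2009). Dupuy and Galichon (2014) derive the same objective for continuous types.

The function $\mathcal W$ is convex and homogeneous of degree one. For $\sigma>0$, its derivatives in $\Lambda$ are the covariations $C^k=E_\Pi\phi^k$ of the optimal matching, and its derivative in $\sigma$ is $-I(\Pi)$.

### 1.2 Stationary markets

In a *stationary market of dimension $D$*, the sites form the cube $\{1,\dots,L\}^D$, and $P$ and $Q$ are restrictions of stationary random fields. Each basis function is the sum of those translates of a fixed function of finitely many sites that fit in the cube.

For instance, $x_i$ may be a man's occupation at age $i$, and one basis function may count the ages at which the partners had the same occupation. Then $D=1$. A record of time use by age and by hour of the day has $D=2$.

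Both terms in (1.1) are typically of order $d=L^D$, so we hold $\sigma$ fixed and define *welfare per site*

$$
w(\Lambda,\sigma)=\lim_{L\to\infty}\mathcal W(\Lambda,\sigma)/d .
$$

We prove that this limit exists wherever we use it.

### 1.3 Critical points

We call $(\Lambda,\sigma)$ a *critical point* if $w(\cdot,\sigma)$ is not differentiable at $\Lambda$. Physicists would speak of a first-order transition. At any other point, convexity implies that $C/d$ converges to $\nabla_\Lambda w$.

For a finite market, stationary or not, a direction $\Gamma$ and a step $\alpha>0$, put

$$
\delta_\Gamma(\alpha)=\frac{\mathcal W(\Lambda+\alpha\Gamma,\sigma)+\mathcal W(\Lambda-\alpha\Gamma,\sigma)-2\mathcal W(\Lambda,\sigma)}{\alpha d}.
$$

By convexity, $\delta_\Gamma$ is nonnegative and nondecreasing. Moreover $\Gamma\cdot C/d$ rises by at most $2\delta_\Gamma(\alpha)$ between the weights $\Lambda-\alpha\Gamma/2$ and $\Lambda+\alpha\Gamma/2$. To exclude jumps, it suffices to show that $\delta_\Gamma(\alpha)\to0$ as $\alpha\to0$, uniformly in $d$.

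## 2. Characteristics along a Line

**Assumption (MC): Markov Characteristics.** The market is stationary with $D=1$. The characteristics of men form a stationary, irreducible, aperiodic Markov chain on a finite set, and so do those of women. ∎

A *stationary matching* $\lambda$ is a shift-invariant joint distribution of the two infinite chains. Let $\bar C(\lambda)$ be its covariations per site. Let $\bar I(\lambda)=h(P)+h(Q)-h(\lambda)$, where $h$ is the entropy rate.

Suppose that two stationary matchings were optimal. A couple could then follow the first up to a random age, and the second afterwards. The switch loses a bounded amount of surplus. Its date can be read from the couple but from neither partner alone, so randomizing it lowers mutual information, by as much as we like.

**Theorem 1 (No critical point on a line).** *Assume (MC) and let $\sigma>0$. Then*

$$
w(\Lambda,\sigma)=\max_\lambda\{\Lambda\cdot\bar C(\lambda)-\sigma\bar I(\lambda)\},
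$$

*and exactly one stationary matching attains the maximum. The function $w$ is continuously differentiable on $\{\sigma>0\}$.*

With unrestricted basis functions, this fails in the plane. Let the characteristics on each side be independent fair signs, and let

$$
\Phi_\Lambda=\Lambda_1\sum_i x_iy_i+\Lambda_2\sum_{i\sim j}x_iy_i\,x_jy_j .
\tag{2.1}
$$

The distribution proportional to $e^{\Phi_\Lambda/\sigma}$ has uniform marginals, so it is the optimal matching. Under it, the products $x_iy_i$ form an Ising model. For $D=2$ there are thus critical points at $\Lambda_1=0$ when $\Lambda_2/\sigma$ is large (Peierls 1936).

This example builds the transition into preferences, by rewarding agreement at one site for agreement at the next. We now exclude such terms.

## 3. Bilinear Surplus and Planar Interactions

### 3.1 Assumptions

The sites are now the vertices of a graph. Fix an integer $r$, a number $b\ge1$, and a distribution $p$ on $\mathbb R^r$ with bounded support.

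**Assumption (IC): Independent Characteristics.** The $X_i$ are independent with distribution $p$. The $Y_i\in\mathbb R^r$ are independent, and $|Y_i|\le b$. ∎

**Assumption (CD): Continuous Distribution.** The distribution $p$ has a density that is continuous almost everywhere. ∎

**Assumption (BS): Bilinear Surplus.** The surplus is $x'\Lambda y=\sum_{i,j}x_i'\Lambda_{ij}y_j$, and $\Lambda$ is *admissible*: $\|\Lambda\|\le b$, and $\Lambda_{ij}=0$ unless $i$ and $j$ are equal or adjacent. ∎

**Assumption (PL): Planar-Like Interactions.** All degrees are at most $b$. For each integer $n\ge1$, the sites can be partitioned into groups of at most $n$ sites, with at most $bd/\sqrt n$ edges between different groups. ∎

Every planar graph of bounded degree satisfies (PL), with $b$ depending only on the degree (Lipton and Tarjan 1980). So do boxes in $\mathbb Z$ and $\mathbb Z^2$ with any fixed range of interaction. Women's characteristics may be discrete.

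Assumption (IC) also leaves room for trade-offs caused by correlated characteristics. If observed characteristics are local linear combinations of independent factors, a diagonal surplus in the former is a local bilinear surplus in the latter.

### 3.2 Sorting does not jump

Under (BS), a small change in the weights acts like a small linear distortion of men's types. On a group of $n$ sites, a distortion of size $t/\sqrt n$ is no larger than ordinary sampling variation. If two regimes of sorting coexisted, some men would therefore gain an amount of order $t\sqrt n$ by changing regime on that group. Under (PL), the change costs only order $\sqrt n$ along the boundary of the group. For large $t$ the gain wins, so the regimes cannot coexist.

Let $N_\Lambda(s)$ be the number of singular values of $\Lambda$ that are at most $s$.

**Theorem 2 (No jump with planar interactions).** *There is $K=K(r,b,p)$ with the following property. For all $\varepsilon,s>0$ there is $\alpha_0=\alpha_0(r,b,p,\varepsilon,s)>0$ such that, in every market satisfying (IC), (CD), (BS) and (PL),*

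$$
\delta_\Lambda(\alpha_0)\le\varepsilon
\qquad\text{and}\qquad
\delta_\Gamma(\alpha_0)\le\varepsilon+K\,\frac{N_\Lambda(s)}d
$$

*for every admissible $\Gamma$ and every $\sigma\ge0$.*

The last term cannot be dropped from a bound that is uniform in $\sigma$. At $\sigma=0$, Becker's matching switches from negative to positive sorting as a single weight crosses zero.

In a stationary bilinear market, $\Lambda_{ij}=\Lambda_{j-i}$. Call $\Lambda$ *nondegenerate* if the determinant of $\hat\Lambda(\omega)=\sum_k\Lambda_ke^{\mathrm i k\cdot\omega}$ is not identically zero. When $r=1$, this just means $\Lambda\ne0$.

**Corollary 1.** *Consider a stationary market with $D\le2$ that satisfies (IC), (CD) and (BS).*

*a) If $\Lambda$ is nondegenerate, then $(\Lambda,\sigma)$ is not a critical point for any $\sigma\ge0$.*

*b) For every $\Lambda$, the mutual information per site converges to a continuous function of $\sigma>0$.*

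## 4. A Market with Critical Points

### 4.1 The result

Under (IC) and (BS), preferences alone cannot produce a jump. Suppose that each man made a logit choice among women, with no requirement that the market clear. His choices at different sites would be independent, and welfare would be

$$
\sigma\sum_jE_P\log E_Q\exp\big((\Lambda'X)_j\cdot Y_j/\sigma\big).
$$

In a stationary market of any dimension, the limit of this expression per site is analytic for $\sigma>0$. Market clearing changes the conclusion.

**Theorem 3 (Critical points in three dimensions).** *There is a stationary market with $D=3$ and nearest-neighbor interactions that satisfies (IC), (CD) and (BS), with a nondegenerate $\Lambda$ and a direction $\Gamma$, such that*

$$
w(\Lambda+\alpha\Gamma,\sigma)\ge w(\Lambda,\sigma)+|\alpha|
\qquad\text{for all }\alpha\in\mathbb R\text{ and }0\le\sigma\le1/250 .
$$

*The same holds with finitely supported characteristics in place of (CD).*

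Independent layers of this market give examples for every $D>3$.

### 4.2 The construction

Let $k$ and $l$ range over the six unit vectors of $\mathbb Z^3$. An *array* $a$ has one entry $a(k,l)\in\{0,1\}^m$ for each pair $k\neq l$, where $m$ is a large integer. Each row and each column thus has $5m$ bits.

For two arrays, let $H_k^+$ be the Hamming distance between their rows $k$, and let $H_k^-$ be the Hamming distance between their columns $k$. Define

$$
H_k=\min(H_k^+,H_k^-,m/10),\qquad
\Gamma_k=\operatorname{sign}(H_k^--H_k^+),\qquad
\Lambda_k=-H_k+\varepsilon\,\mathrm{Id}.
$$

These are square matrices indexed by the $r=2^{30m}$ arrays.

Every characteristic, on either side, has the form $\mathbf e_a+\varepsilon g$. Here $a$ is a uniform random array and $\mathbf e_a$ is the corresponding basis vector of $\mathbb R^r$. The vector $g$ is independent and uniform on the unit ball; in the finitely supported version, $g=0$. The surplus is $\sum_{i,k}x_i'\Lambda_ky_{i+k}$. The small number $\varepsilon>0$ is chosen after $m$, and serves only to secure (CD) and nondegeneracy.

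The man's site $i$ is rewarded for agreeing with the woman's site $i+k$ either on row $k$ or on column $k$. Suppose that it agrees with one neighbor on row $k$ and with another on column $l$. Those two neighbors must then nearly agree on the entry $(k,l)$. Very few women have this feature, and men must compete for them. Market clearing thus forces adjacent pairs of sites to make the same choice between rows and columns. In three dimensions, that choice propagates across the whole lattice.

## 5. Possible Extensions and Concluding Remarks

**Inference.** Galichon and Salanié (2009) show that the Hessian of $\mathcal W$ in $\Lambda$ is $\sigma$ times the Fisher information. In any neighborhood of a critical point with $\sigma>0$, the Fisher information per site is therefore unbounded as $d\to\infty$. In the limit, a whole segment of covariations is rationalized by the same weights. Precise estimates of the weights then need not give precise predictions of sorting.

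**Discrete characteristics in the plane.** Theorems 1 and 3 cover discrete types, but Theorem 2 needs a density on one side. We do not know whether a planar bilinear market with discrete types on both sides can have a critical point at $\sigma>0$.

**Intermediate geometries.** The cubic lattice satisfies (PL) with $n^{1/3}$ in place of $\sqrt n$. We have not settled the exponents in between.

**Simpler examples.** The dimension $r$ in Theorem 3 is very large. Whether $r=1$ is possible remains open.

## Appendix A. Standard Facts

**(F1) Duality** (Nutz 2022, Section 4). If $\Phi$ is bounded and $\sigma>0$, the optimal matching has density $\exp((\Phi-u-v)/\sigma)$ with respect to $P\otimes Q$. The bounded functions $u$ and $v$ satisfy

$$
u(x)=\sigma\log E_Q\exp\big((\Phi(x,Y)-v(Y))/\sigma\big)
\tag{A.1}
$$

and the symmetric equation, and $\mathcal W=E_Pu+E_Qv$. In particular $|u(x)-u(\tilde x)|\le\sup_y|\Phi(x,y)-\Phi(\tilde x,y)|$, and similarly for $v$.

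**(F2) Bounded differences** (McDiarmid 1989). Suppose that $f$ changes by at most $\beta$ when one argument changes. Let $U$ and $\tilde U$ have the same product distribution and agree outside a fixed set of $n$ coordinates. Then, for $z>0$,

$$
\Pr\big(f(\tilde U)-f(U)>z\big)\le2\exp\big(-z^2/(2n\beta^2)\big).
$$

This follows by conditioning on the common coordinates and applying McDiarmid's inequality to each term.

**(F3) Entropy** (Walters 1982). On a finite alphabet, the entropy rate $h$ is affine and upper semicontinuous on the compact convex set of stationary distributions. The extreme points of that set are the ergodic distributions. The entropy of $n$ consecutive sites is at least $nh$, and for a Markov chain it is $nh+O(1)$.

**(F4) Lattice boundaries.** For $R\subset\mathbb Z^3$, let $\partial R$ be the set of edges with exactly one end in $R$. If $R$ is finite, and both $R$ and its complement are connected, then $\partial R$ is connected when edges of a common unit square are declared adjacent (Timár 2013). Also, for any $R$ and any box $B$ with sides at most $2\ell$, the discrete Poincaré inequality gives

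$$
\min(|B\cap R|,|B\setminus R|)\le K\ell\cdot\#\{\text{edges of }\partial R\text{ inside }B\}.
\tag{A.2}
$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Write $F(\Pi)=E_\Pi\Phi_\Lambda-\sigma I(\Pi)$ and $f(\lambda)=\Lambda\cdot\bar C(\lambda)-\sigma\bar I(\lambda)$. Let $\mathcal W_d$ be welfare with $d$ sites.

*Step 1: splicing.* Draw independent couples $(X^1,Y^1)\sim\Pi^1$ and $(X^2,Y^2)\sim\Pi^2$ from feasible matchings of lengths $d_1$ and $d_2$. Build a man of length $d_1+d_2$ as follows. He follows $X^1$, then moves as a fresh copy of the chain until he meets $X^2$, and follows $X^2$ afterwards. By the Markov property he has distribution $P$. The meeting time has bounded expectation, because the chain is irreducible and aperiodic.

Build a woman in the same way, with independent randomization, and call the resulting matching $\Pi^1*\Pi^2$. The new couple differs from the plain concatenation at no more than $K$ sites in expectation. By data processing, its mutual information is at most $I(\Pi^1)+I(\Pi^2)$. Hence

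$$
F(\Pi^1*\Pi^2)\ge F(\Pi^1)+F(\Pi^2)-K .
\tag{B.1}
$$

So $\mathcal W_d-K$ is superadditive. The limit $w$ exists, and

$$
\mathcal W_d\le dw+K .
\tag{B.2}
$$

*Step 2: the variational formula.* By (F3), the restriction $\lambda_d$ of a stationary matching to $d$ sites satisfies

$$
F(\lambda_d)\ge df(\lambda)-K .
\tag{B.3}
$$

Thus $f(\lambda)\le w$.

Conversely, concatenate independent copies of the optimal matching $\Pi_d$ of length $d$, and apply a uniform random shift. The result is stationary, and its entropy rate is $1/d$ times the entropy of $\Pi_d$. Any weak limit point $\lambda$ as $d\to\infty$ has marginals $P$ and $Q$. Upper semicontinuity gives $f(\lambda)\ge w$.

*Step 3: uniqueness.* Since $P$ and $Q$ are ergodic and $f$ is affine, the maximizers form a compact face of the set of stationary distributions. If there is more than one, the Krein–Milman theorem gives two distinct ergodic maximizers $\lambda^1$ and $\lambda^2$.

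Fix $N$, let $d=(N+1)\ell$, and let $T$ be uniform on $\{1,\dots,N\}$. Given $T$, draw $(X,Y)$ from $\lambda^1_{T\ell}*\lambda^2_{d-T\ell}$. Each of $X$ and $Y$ is separately independent of $T$, so

$$
I(X;Y)=I(X;Y\mid T)-I(T;(X,Y)).
$$

By (B.1) and (B.3), this matching has value at least $dw-K+\sigma I(T;(X,Y))$. With (B.2), we get $\sigma I(T;(X,Y))\le K$, where $K$ depends on neither $N$ nor $\ell$.

Choose a word to which $\lambda^1$ and $\lambda^2$ give different probabilities. By the ergodic theorem, its frequencies in the $N+1$ blocks of length $\ell$ determine $T$ with probability tending to one as $\ell\to\infty$. Fano's inequality then gives $I(T;(X,Y))\to\log N$. For large $N$ this is a contradiction.

*Step 4: differentiability.* Uniqueness, compactness and upper semicontinuity make the maximizer continuous in $\Lambda$. So $\bar C$ is a continuous selection of subgradients of $w(\cdot,\sigma)$, which is therefore continuously differentiable. Homogeneity extends this to $(\Lambda,\sigma)$. QED.

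### B.2 Preliminaries on bilinear markets

**Lemma 1.** *Assume (IC) and a bilinear surplus.*

*a) Centering the characteristics changes $\mathcal W$ by a linear function of $\Lambda$. After centering, $|\mathcal W(\Lambda,\sigma)-\mathcal W(\tilde\Lambda,\sigma)|\le K\|\Lambda-\tilde\Lambda\|_*$.*

*b) If the characteristics on each side split into two groups, and $\Phi=\Phi_1(x^1,y^1)+\Phi_2(x^2,y^2)$, then $\mathcal W$ is the sum of the welfares of the two submarkets.*

*c) The function $\mathcal W(\Lambda,\cdot)$ is continuous at $0$.*

*d) In a stationary market, $\mathcal W/d$ converges uniformly in $\sigma\ge0$.*

**Proof.** a) The linear function is $(EX)'\Lambda(EY)$. The covariance matrices of $X$ and $Y$ are block diagonal and have bounded norm. The singular value decomposition and Cauchy–Schwarz then give $|E_\Pi X'MY|\le K\|M\|_*$ for every $\Pi$ and $M$.

b) Divergence from a product measure is superadditive, so $I(X;Y)\ge I(X^1;Y^1)+I(X^2;Y^2)$. Matching the submarkets independently gives equality.

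c) Cut each support into finitely many small cells. Given a matching, keep the probability of each pair of cells and make the partners independent within it. The new matching has finite mutual information and almost the same surplus.

d) We may center. Pack the cube of side $L$ with cubes of side $\ell\le L$, and delete every interaction not contained in one of them. By a) and b), the welfares per site for sides $L$ and $\ell$ differ by at most $K(1/\ell+\ell/L)$. QED.

### B.3 Proof of Theorem 2

By Lemma 1, we may assume that the characteristics are centered and that $\sigma>0$. We omit $\sigma$ from the notation; no constant below depends on it.

**Lemma 2.** *For every $\varepsilon>0$ there is $\alpha_0=\alpha_0(r,b,p,\varepsilon)>0$ such that $\delta_{A'\Lambda}(\alpha_0)\le\varepsilon$ for every admissible $A$.*

**Proof.** We use a small $\eta>0$, a large $t\geq1$ and a large integer $J\ge4$, chosen in this order.

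*Step 1: choosing a scale.* Formula (A.1) defines $u$ on all of $\mathbb R^{rd}$. This function is smooth and convex. Its gradient $\partial_iu$ at site $i$ is an average of values of $(\Lambda y)_i$, so $|\partial_iu|\le K$.

Put $n_j=J^j$ for $1\le j\le J+1$. Let $\mathcal P_j$ be the common refinement of the partitions that (PL) provides for $n_j,\dots,n_{J+1}$. These partitions are nested. The groups of $\mathcal P_j$ have at most $n_j$ sites, and $\mathcal P_j$ cuts at most $2bd/\sqrt{n_j}$ edges.

For a site $i$ in a group $B\in\mathcal P_j$, define

$$
m_i^j(x_B)=E\,\partial_iu(x_B,X_{B^c}).
$$

Evaluated at $X$, this is a bounded martingale in $j$. Its increments are orthogonal, so some $j\le J$ satisfies

$$
\sum_iE|m_i^{j+1}-m_i^j|^2\le Kd/J .
\tag{B.4}
$$

Fix this $j$, and set $\alpha=t/\sqrt{n_{j+1}}$. Then $J^{-(J+1)/2}\le\alpha\le t/J$.

*Step 2: changing the weights one group at a time.* For a set $B$ of sites, let $A_B$ be $A$ with all blocks outside $B\times B$ set to zero. Define $\Lambda_B$ likewise. For $B\in\mathcal P_{j+1}$, put

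$$
\Delta_B^\pm=\mathcal W\big((\mathrm{Id}\pm\alpha A_B)'\Lambda\big)-\mathcal W(\Lambda).
$$

Let $e_B$ be the number of edges leaving $B$, and let $\mathcal W_B$ be welfare in the submarket on $B$. Delete the blocks of $\Lambda$ between $B$ and its complement. By Lemma 1 a) and b), the contribution of the complement cancels, and

$$
\Delta_B^\pm=\mathcal W_B\big((\mathrm{Id}\pm\alpha A_B)'\Lambda_B\big)-\mathcal W_B(\Lambda_B)+O(e_B).
$$

Next delete all blocks of $A$ and $\Lambda$ between different groups. This shows that $\mathcal W(\Lambda\pm\alpha A'\Lambda)-\mathcal W(\Lambda)$ is the sum of the same differences, up to $O(\sum_Be_B)$. Since $\sum_Be_B\le K\alpha d/t$, we obtain

$$
\delta_{A'\Lambda}(\alpha)\le\frac1{\alpha d}\sum_{B\in\mathcal P_{j+1}}(\Delta_B^++\Delta_B^-)+\frac Kt .
\tag{B.5}
$$

Let $\tilde X=X\pm\alpha A_BX$. For any matching $\Pi$, the Gibbs variational inequality, applied conditionally on $X$, gives

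$$
E_\Pi[\tilde X'\Lambda Y-v(Y)]-\sigma I(\Pi)\le Eu(\tilde X).
$$

Since $\mathcal W(\Lambda)=Eu(X)+Ev(Y)$, it follows that

$$
\Delta_B^\pm\le Eu(X\pm\alpha A_BX)-Eu(X).
\tag{B.6}
$$

*Step 3: turning the distortion into a change of density.* By (CD), lower dyadic step approximations of the density converge to it almost everywhere. So $p$ dominates a measure of mass at least $1-\eta$ that is a finite combination of uniform distributions on cubes of diameter at most $\eta$.

Generate the $X_i$ independently, by first drawing a *label*. With probability at least $1-\eta$, the label is one of these cubes; then $X_i$ is uniform on the cube, and $\bar X_i$ denotes its center. Otherwise the label is blank; then $X_i$ is drawn from the remainder of $p$, and $\bar X_i=0$.

For each cube, choose a smooth function with values in $[0,1]$, compact support in the interior, and mean at least $1-\eta$. Let $\chi_i$ be the function attached to the label at $i$, or zero if that label is blank. For any set $B$ of sites, define

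$$
\xi_i^B=\chi_i(X_i)\,(A_B\bar X)_i .
$$

This vanishes outside $B$. It satisfies $|\xi_i^B|\le K$ and $E|\xi_i^B-(A_BX)_i|\le K\eta$.

Condition on the labels. For small $\alpha$, the map $X\mapsto X\pm\alpha\xi^B$ acts site by site. At each site it is either the identity or a diffeomorphism of the cube, with Jacobian within $K_\eta\alpha$ of one. The new density relative to the old has mean one, and hence second moment at most $1+K_\eta\alpha^2$.

Let $\mathcal L_B^\pm$ be the likelihood ratio of the distorted types and their labels on $B$, relative to the original ones. For $B\in\mathcal P_{j+1}$ we have $\alpha^2|B|\le t^2$, so

$$
\operatorname{Var}\mathcal L_B^\pm\le e^{K_\eta\alpha^2|B|}-1\le K_{\eta,t}\,\alpha^2|B| .
\tag{B.7}
$$

Let $G_B=\sum_{i\in B}m_i^{j+1}\cdot\xi_i^B$, a function of the types and labels on $B$. By (B.6), the bound on $\partial_iu$ and convexity,

$$
\Delta_B^\pm\le\pm\alpha E\big[\nabla u(X\pm\alpha\xi^B)\cdot\xi^B\big]+K\eta\alpha|B| .
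$$

Evaluating the last factor $\xi^B$ at the distorted type changes it by at most $K_\eta\alpha$ per site. After that change, and after integrating out $X_{B^c}$, the expectation becomes $E[\mathcal L_B^\pm G_B]$. Add the two inequalities, and use $E\mathcal L_B^\pm=1$, Cauchy–Schwarz and (B.7):

$$
\frac{\Delta_B^++\Delta_B^-}\alpha\le K_{\eta,t}\,\alpha\sqrt{|B|\operatorname{Var}G_B}+(K\eta+K_\eta\alpha)|B| .
\tag{B.8}
$$

*Step 4: bounding the variance.* Write

$$
G_B=\sum_{S\in\mathcal P_j,\ S\subset B}\ \sum_{i\in S}m_i^j\cdot\xi_i^S+\mathcal E_B .
$$

The inner sums are independent and bounded by $K|S|$. Their total therefore has variance at most $Kn_j|B|$.

For $i\in S$, we have $\xi_i^S=\xi_i^B$ unless $\mathcal P_j$ cuts an edge at $i$. So $|\mathcal E_B|$ is at most $K\sum_{i\in B}|m_i^{j+1}-m_i^j|$, plus $K$ times the number of such sites in $B$. By Cauchy–Schwarz and (B.4),

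$$
\sum_B\|\mathcal E_B\|_{L^2}\le Kd/\sqrt J+Kd/\sqrt{n_j}\le Kd/\sqrt J .
$$

Since $\alpha\sqrt{n_j}=t/\sqrt J$ and $\alpha\sqrt{|B|}\le t$, we conclude that

$$
\sum_B\alpha\sqrt{|B|\operatorname{Var}G_B}\le Ktd/\sqrt J .
$$

Together with (B.5) and (B.8), this gives

$$
\delta_{A'\Lambda}(\alpha)\le K\eta+K/t+K_{\eta,t}/\sqrt J .
$$

Choose $\eta$, $t$ and $J$ to make the right-hand side at most $\varepsilon$. By monotonicity, $\alpha_0=J^{-(J+1)/2}$ works whatever the value of $j$. QED.

**Proof of Theorem 2.** The first inequality is Lemma 2 with $A=\mathrm{Id}$. For the second, put $M=\mathrm{Id}-\Lambda'\Lambda/b^2$ and

$$
A'=b^{-2}\,\Gamma(\mathrm{Id}+M+\dots+M^{k-1})\Lambda' .
$$

Then $\Gamma-A'\Lambda=\Gamma M^k$, and

$$
\|\Gamma M^k\|_*\le bN_\Lambda(s)+brd\,e^{-ks^2/b^2}.
$$

By Lemma 1 a), we can choose $k$ independently of the market so that $\delta_\Gamma\le\delta_{A'\Lambda}+\varepsilon/2+KN_\Lambda(s)/d$.

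The matrix $A$ has norm at most $k$ and links only sites at distance at most $2k$. The graph joining such sites satisfies (PL), with the same partitions and a constant depending only on $b$ and $k$. Indeed, each new edge between groups corresponds to a path of length at most $2k$ through an old one. Apply Lemma 2 to this graph with $\varepsilon/2$. QED.

### B.4 Proof of Corollary 1

The matrix $\Lambda$ differs from its periodic version by a matrix of rank $O(L^{D-1})$. The singular values of the periodic version are those of $\hat\Lambda(\omega)$ at the $L^D$ Fourier frequencies. Hence $\limsup N_\Lambda(s)/d$ is at most $r$ times the normalized measure of the closed set where $\hat\Lambda$ has a singular value at most $s$.

If $\Lambda$ is nondegenerate, this measure tends to zero with $s$, because a nonzero trigonometric polynomial vanishes only on a null set. By Theorem 2, the one-sided derivatives of $w(\cdot,\sigma)$ at $\Lambda$ then agree in every direction. For a convex function this implies differentiability, which proves a).

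The first inequality in Theorem 2 shows that $w(\cdot,1)$ is differentiable along the open ray through any $\Lambda$. Since $w(\Lambda,\sigma)=\sigma w(\Lambda/\sigma,1)$, the convex function $w(\Lambda,\cdot)$ is continuously differentiable on $(0,\infty)$. Its derivative is the limit of $-I/d$, which proves b). QED.

### B.5 Proof of Theorem 3

Let $\mathcal R_n$ be the family of finite connected sets $R\subset\mathbb Z^3$ that contain a given site $o$, have connected complement, and satisfy $|\partial R|=n$. The next lemma is the coarse-graining estimate of Fisher, Fröhlich and Spencer (1984), in the form used by Ding and Zhuang (2024). We include a proof.

**Lemma 3.** *We have $|\mathcal R_n|\le e^{Kn}$. Moreover, let $(Z_R)$ be random variables indexed by the finite subsets of $\mathbb Z^3$, with $Z_\emptyset=0$ and*

$$
\Pr(Z_R-Z_S>z)\le2\exp(-z^2/|R\triangle S|)\qquad(R\ne S,\ z>0).
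$$

*Then the probability that $Z_R>tn$ for some $n$ and some $R\in\mathcal R_n$ is bounded by a universal function of $t$ that tends to zero as $t\to\infty$.*

**Proof.** For $R\in\mathcal R_n$, let $R^j$ be the union of the dyadic cubes of side $2^j$ that are more than half filled by $R$. Thus $R^0=R$. Applying (A.2) to each cube gives $|R\triangle R^j|\le K2^jn$.

If exactly one of two adjacent cubes lies in $R^j$, then (A.2) shows that their union contains at least $c4^j$ edges of $\partial R$. So $R^j$ has at most $q=\lfloor Kn4^{-j}\rfloor$ boundary faces of side $2^j$. In particular $R^j$ is empty when $4^j>Kn$.

For each face, mark an endpoint of one of those edges. By (F4), a walk of length $O(n)$ with bounded steps starts at $o$ and visits all of $\partial R$. List the marks in the order of this walk. Their successive displacements, starting from $o$, form at most $3q$ integers whose absolute values sum to at most $Kn$. There are at most $(K4^j)^{3q}$ such lists. Each mark leaves six choices for its face, and the faces determine $R^j$. So $R^j$ takes at most $\exp(K(j+1)n4^{-j})$ values. The case $j=0$ is the first claim.

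Now write $Z_R=\sum_j(Z_{R^j}-Z_{R^{j+1}})$. If $Z_R>tn$, some term exceeds $ctn2^{-j/4}$. For a given pair $(R^j,R^{j+1})$, this has probability at most $2\exp(-ct^2n2^{-3j/2})$. The number of pairs is at most $\exp(Kn2^{-3j/2})$, and only indices with $4^j\le Kn$ occur. For large $t$, the total probability is therefore at most $\sum_nK\log(n+1)\exp(-ct^2n^{1/4})$. QED.

**Proof of Theorem 3.** By Lemma 1 c) and d), it suffices to treat $0<\sigma\le1/250$.

*Step 1: reductions.* The market splits into two submarkets. One contains men's even sites and women's odd sites, and the other contains the rest. By Lemma 1 b) we may study either one.

In a submarket, each site of the cube carries one pair $(a_i,g_i)$, and each lattice edge carries one term of the surplus. Give an edge the *direction* $k$ that leads from its man's end to its woman's end. The edges at any site have distinct directions. Write $H_e^\pm$ and $H_e$ for the values of $H_k^\pm$ and $H_k$ on the two arrays of an edge $e$.

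The term carried by $e$ is $-H_e+\rho_e$, where $\rho_e\to0$ uniformly as $\varepsilon\to0$. Given $m$, choose $\varepsilon\in(0,1/2)$ so small that:

- $|\rho_e|\le1$;
- $x_i'\Gamma_ky_{i+k}$ is within $1/6$ of $\operatorname{sign}(H_e^--H_e^+)$;
- $\hat\Lambda(0)=6\varepsilon\,\mathrm{Id}-\sum_kH_k$ is invertible.

The last condition makes $\Lambda$ nondegenerate.

Let $\tau$ transpose an array and permute the coordinates of $g$ accordingly. It preserves the distribution of a characteristic. Applied at both ends of an edge, it exchanges $H_e^+$ and $H_e^-$, preserves $\rho_e$, and reverses the sign of the $\Gamma$ term. Hence $w(\Lambda+\alpha\Gamma,\sigma)$ is even in $\alpha$.

To break this symmetry, replace $H_e^-$ by $+\infty$ in the definition of $H_e$, on every edge not contained in the inner cube $\{2,\dots,L-1\}^3$. Leave $\rho_e$ unchanged. This alters the surplus by $O(L^2)$. Let $\Phi$ be the modified surplus, let $\Pi$ be its optimal matching, and let $u$ and $v$ be as in (F1).

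Changing one bit or one $g_i$ changes $\Phi$ by at most $14$. By (F1), the same bound holds for $u$ and $v$. In Steps 2–4, constants do not depend on $m$, $L$ or $\sigma$.

*Step 2: contours.* Call an edge *minus* if $H_e^-<m/10$ and $H_e^-\le H_e^+$. Call it *plus* if $H_e^+<\min(H_e^-,m/10)$, and *neutral* otherwise. Let $S^-$ be the set of endpoints of minus edges.

Call an inner site *exceptional* if two of its neighbors, attached by edges of directions $k\ne l$, have $(k,l)$ entries at Hamming distance less than $m/5$. By the triangle inequality, a site with both a plus edge and a minus edge is exceptional.

Suppose that $o\in S^-$. Take the connected component of $o$ in $S^-$, and add the finite components of its complement. Call the result $R$ the *contour* of $o$. It lies in the inner cube and belongs to $\mathcal R_n$, where $n=|\partial R|$. Every edge of $\partial R$ has its inner end in $S^-$ and its outer end outside $S^-$.

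Attach to each edge an independent uniform row $\zeta_e$ of $5m$ bits. For any $R$ in the inner cube, define a map $T_R$ in two stages:

1. Apply $\tau$ at every site of $R$. Denote this operation by $\tau_R$.
2. For each $e\in\partial R$, of direction $k$, overwrite row $k$ at both ends of $e$ with $\zeta_e$.

The map $T_R$ acts separately on the man and on the woman, and it preserves each of $P$ and $Q$.

Let $R$ be the contour of $o$, and let $N_R$ count the exceptional inner ends of edges of $\partial R$. Consider the effect of $T_R$ on each edge.

- *Edges outside $R$.* The value $H_e^+$ is unchanged, so $H_e$ cannot increase unless $e$ is minus. A minus edge has no end on an edge of $\partial R$, so it is untouched.
- *Edges inside $R$.* The new $H_e^+$ is the old $H_e^-$, so $H_e$ cannot increase unless $e$ is plus. A plus edge keeps its value unless it contains an inner end of $\partial R$, and that site is then exceptional.
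- *Edges of $\partial R$.* The new $H_e$ is zero. The old one was $m/10$ unless $e$ was plus, in which case its inner end is exceptional.

So $\sum_eH_e$ falls by at least $(n-6N_R)m/10$. At most $11n$ of the $\rho_e$ change. Therefore

$$
\Phi(T_RX,T_RY)-\Phi(X,Y)\ge(n-6N_R)\frac m{10}-22n .
\tag{B.9}
$$

*Step 3: utilities cannot offset this gain.* Let $\mathcal G$ be the event that, for all $n$ and all $R\in\mathcal R_n$ contained in the inner cube,

$$
N_R\le\frac n{12},\qquad
u(T_RX)-u(X)\le\frac{mn}{100},\qquad
v(T_RY)-v(Y)\le\frac{mn}{100}.
$$

We claim that $\Pr(\mathcal G)\to1$ as $m\to\infty$, uniformly in $L$, $o$ and $\sigma$. Here $(X,Y)\sim\Pi$ is independent of $\zeta$. The proof uses only the marginals of $\Pi$.

The neighbors of a site all belong to the same partner, so their arrays are independent. By Hoeffding's inequality, a site is exceptional with probability at most $30e^{-m/6}$. Among any $N$ sites, at least $N/38$ have the same parity and pairwise disjoint neighborhoods, and these are exceptional independently. So for large $m$,

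$$
\Pr(N_R>n/12)\le2^n(30e^{-m/6})^{n/456}.
$$

Next, $\tau_RX$ and $\tau_SX$ have the same product distribution and agree outside $R\triangle S$. Each site has $30m+1$ coordinates. By (F2), Lemma 3 applies to

$$
Z_R=\frac{u(\tau_RX)-u(X)}{\sqrt{Km}},
$$

where $\tau_R$ ignores sites outside the cube. Take $t=\sqrt{m/K}/200$. With probability tending to one, $u(\tau_RX)-u(X)\le mn/200$ for all $n$ and all $R\in\mathcal R_n$.

Finally, $T_RX$ is obtained from $\tau_RX$ by resampling $5mn$ bits. By (F2),

$$
\Pr\big(u(T_RX)-u(\tau_RX)>mn/200\big)\le2e^{-cmn}.
$$

The same bounds hold for $v$. Since $|\mathcal R_n|\le e^{Kn}$, summing over $R$ and $n$ proves the claim.

*Step 4: minus edges are rare.* Let $f=\exp((\Phi-u-v)/\sigma)$ be the density of $\Pi$, and let $m\ge2200$. On $\mathcal G$, if the contour of $o$ is $R\in\mathcal R_n$, then (B.9) gives

$$
f(X,Y)\le e^{-mn/(50\sigma)}f(T_RX,T_RY).
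$$

When $(X,Y)$ is drawn from $P\otimes Q$, the distribution of $(T_RX,T_RY)$ is $P\otimes Q$ conditioned on $n$ pairs of rows being equal. Its density with respect to $P\otimes Q$ is at most $2^{5mn}$. Integrating the last inequality, and using $\sigma\le1/250$, we get

$$
\Pr(\mathcal G\text{ holds and the contour of }o\text{ is }R)\le e^{-mn/(50\sigma)}2^{5mn}\le e^{-mn}.
$$

Hence $\Pi(o\in S^-)\le\Pr(\mathcal G^c)+\sum_{n\geq1}e^{(K-m)n}$. Fix $m$ so large that this is at most $1/10$. Every edge is then minus with probability at most $1/10$.

*Step 5: conclusion.* Consider the matching that equates the rows $k$ at the two ends of every edge of direction $k$, and is otherwise independent. It is feasible, because each row belongs to at most one edge. It has $H_e=0$ on every edge, and mutual information $5m\log2$ per edge.

The matching $\Pi$ does at least as well, and each neutral edge has $H_e=m/10$. The expected share of neutral edges under $\Pi$ is therefore at most

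$$
20/m+50\sigma\log2<0.15 .
$$

So the expected share of plus edges is at least $3/4$. Up to $O(1/L)$, the average over edges of $E_\Pi\operatorname{sign}(H_e^--H_e^+)$ is at least $1/2$, and that of the $\Gamma$ terms is at least $1/3$.

The two submarkets together have $6L^3-O(L^2)$ edges. Their matchings are within $O(L^2)$ of optimal for the unmodified surplus. Evaluating them at the weights $\Lambda+\alpha\Gamma$, with $\alpha>0$, gives

$$
\mathcal W(\Lambda+\alpha\Gamma,\sigma)\ge\mathcal W(\Lambda,\sigma)+2\alpha L^3-O(L^2).
$$

Divide by $L^3$, let $L\to\infty$, and use the symmetry in $\alpha$. QED.
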